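# Learning k-variable patterns from incomplete data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of pattern languages from labelled strings of length at most $n$, in which each letter is independently shown with a known probability $p$ and is otherwise replaced by a hole. For every fixed $k$ and every fixed $p>0$, we show that $k$-variable pattern languages and their finite unions are learnable in polynomial time under every distribution. The hypothesis classifies complete strings and is in general not a pattern. For fixed alphabet and accuracy, one pattern language is learned in time $n^{O(k^2/p^2)}$. Conversely, for fixed $k\ge 3$ and $p\le 1/120$, every learner needs $n^{\Omega(k/p^2)}$ examples to reach a certain error depending only on $k$. Thus the exponent has order exactly $1/p^2$.

For one variable, learning is polynomial in $1/p$ as well. Moreover, for fixed $p$, a nearly optimal one-variable pattern can be found in polynomial time even if the labels are arbitrary. Finally, suppose that the holes are placed arbitrarily and that the task is to predict whether a binary string has a completion in the language. For every fixed $k\ge2$, this task is equivalent to learning DNF.

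## 1 Introduction.

The pattern $x_1abx_2x_1$ describes the strings obtained by writing one non-empty string for both occurrences of $x_1$ and one for $x_2$. Languages of this kind were introduced by Angluin [1]. We ask whether they can be learned efficiently when most letters of every example are missing.

Schapire [18] showed that general patterns are not PAC learnable in polynomial time unless NP has polynomial-size circuits. Kearns and Pitt [7] bounded the number of variables by a constant $k$. They obtained a polynomial-time learner from complete examples, provided that the substitutions follow a product distribution. Mitchell et al. [11] showed that even one-variable patterns have infinite VC-dimension, so a distribution-free learner must be allowed to depend on the length of the examples.

Sakamoto [17] considered one-variable patterns and examples containing holes. He proved that deciding whether some pattern is consistent with the examples under every filling of the holes is NP-complete. He recorded as open whether the result of Kearns and Pitt extends to arbitrary distributions, and he closed by asking for an optimal hypothesis when no pattern fits the data.

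Missing attributes have also been studied for other classes. Decatur and Gennaro [4] and Ben-David and Dichterman [2] considered learners whose statistics involve few attributes at a time. Michael [10] allowed arbitrary masking, and a recent preprint [9] treats halfspaces with a margin under random erasures. Closest to our method is *lossy population recovery*, introduced by Dvir et al. [5], in which the frequent strings of a distribution are to be found from samples with random holes. Moitra and Saks [12] solved this problem in polynomial time for every fixed erasure rate, and the optimal exponent was determined in [3, 15]. A pattern language, however, may have large probability without containing any frequent string, and membership in it may depend on all positions.

Let each letter be shown independently with a known probability $p$. Our main result (Theorem 1) is that, over a fixed alphabet, a union of $r$ languages of $k$-variable patterns can be learned to error $\varepsilon$ in time

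$$\left(\frac{n^k r}{p\,\varepsilon}\right)^{O(k/p^2)}$$

under every distribution on strings of length at most $n$. The time is therefore polynomial for fixed $k$ even if 99 percent of the letters are lost. The hypothesis is a union of conjunctions of letter comparisons, and its error is measured on complete strings. We know of no published distribution-free polynomial-time learner for every fixed $k$, even when $p=1$.

The difficulty is that a candidate cannot be checked on an example with holes. We can estimate the probability of one conjunction. This does not give the probability of a large overlapping union, which greedy covering would need. Instead, we compute without using the labels one list of polynomially many conjunctions that approximates every $k$-variable pattern language *from inside*. The list is grown from left to right, and two entries that are close in probability are replaced by their intersection. A dimension argument shows that, however long a pattern is, the entry that follows it loses probability at most $k+1$ times.

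The factor $1/p^2$ in the exponent is necessary. For fixed $k\ge3$ and $p\le1/120$, and an error depending only on $k$, every learner needs $n^{\Omega(k/p^2)}$ examples, whatever its running time. For $k=2$ we obtain $n^{\Omega(1/p)}$ (Theorem 2). With arbitrary holes, predicting Sakamoto's existential membership over two letters is equivalent to learning DNF for each fixed $k\ge2$ (Theorem 3). One variable is exceptional: learning is polynomial in $n$ and $1/p$ together, and for fixed $p$ we find a pattern whose error is within $\varepsilon$ of the optimum for arbitrary labels (Theorem 4). The latter answers the closing question of [17] in the model of random holes.

## 2 Preliminaries.

Let $\Sigma$ be an alphabet of $s\ge2$ letters, and let $\Sigma^{\le n}$ be the set of non-empty strings of length at most $n$, where $n\ge 2$. We write $w[i]$ for the $i$-th symbol of $w$ and $w[i,j]$ for $w[i]\cdots w[j]$. The set of $k$-variable patterns is $Pat_k=(\Sigma\cup\{x_1,\dots,x_k\})^+$. A *substitution* is a homomorphism $\sigma$ that fixes the letters and maps the variables into $\Sigma^+$. The language $L(\pi)$ consists of all the strings $\sigma(\pi)$. A hole is written $\star$.

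**Definition 1** A *source* is a probability distribution $D$ on $\Sigma^{\le n}\times\{0,1\}$. For a set $H$ of strings, let $D_b(H)$ be the probability that the string is in $H$ and the label is $b$. Put

$$\mu=D_0+D_1,\qquad \mathrm{err}(H)=D_0(H)+D_1(\Sigma^{\le n}\setminus H).$$

The source is *labelled by* $L$ if $\mathrm{err}(L)=0$. For $0<p\le1$, a *$p$-example* is obtained by drawing $(w,b)$ from $D$ and replacing each letter of $w$ by $\star$ independently with probability $1-p$.

A learner receives independent $p$-examples. It knows $\Sigma,k,n,p$, an accuracy parameter $\varepsilon\in(0,1)$ and a confidence parameter $\delta\in(0,1)$. The parameters are rational, and we suppress polynomial factors in their bit length.

**Definition 2** A *test* is a condition $w[i]=w[j]$, or a condition $w[i]=a$ with $a\in\Sigma$. A *template* of length $m$ is the set of all $w\in\Sigma^m$ passing a given set of tests.

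Templates of the same length are closed under intersection. The equality tests divide the positions into classes, and a template is empty exactly when two different letters are prescribed in one class. A non-empty template has the following *normal form*. A class with a prescribed letter $a$ contributes the test $w[i]=a$ for each of its positions. Any other class $i_1<\dots<i_t$ contributes the tests $w[i_1]=w[i_2],\dots,w[i_{t-1}]=w[i_t]$. We always store templates in this form.

We use two published theorems.

**Fact 1** (Haussler [6]) Let $\mu$ be a probability distribution on a finite set, and let $0<\theta\le 1$. Suppose that a family of subsets has VC-dimension at most $d$, and that $\mu(C\triangle C')>\theta$ for any two distinct members. Then the family has at most $e(d+1)(2e/\theta)^d$ members.

**Fact 2** (Nowotka and Saarela [13], Laine and Plandowski [8]; see Theorems 25 and 6 of [13]) Let $\alpha\ne\beta$ be strings over $\Sigma\cup\{x\}$. The set of $u\in\Sigma^*$ such that $\alpha$ and $\beta$ become equal when $x$ is replaced by $u$ either has at most three members, or is $(yz)^*y$ for some $y,z\in\Sigma^*$ with $yz$ primitive.

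## 3 Estimating the probability of a template.

The first lemma is a form of the robust local inverse of [5, 12, 15]. We include a short explicit proof based on the Möbius transformation used in [12].

**Lemma 1** *Let $0<\gamma,\eta<1$ and $d=\lceil\gamma^{-1}\ln(1/(\gamma\eta))\rceil$. There are numbers $v_0,v_1,\dots$ with $|v_j|\le3^d$, computable in time polynomial in $j$ and $d$, with the following property. Let $Y$ be binomial with $V$ trials and success probability $\gamma$. Then $\mathbf E\,v_Y$ is within $\eta$ of $1$ if $V=0$, and within $\eta$ of $0$ otherwise.*

**Proof.** Put $c=1-\gamma$ and $u(z)=(1+c)z/(1+cz)$. For a power series $f=\sum_i f_iz^i$, let $\Lambda(f)=\sum_{i<d}f_i(-c)^i$. We set $v_j=\Lambda(u^j)$.

On the circle $|z|=1/3$ we have $|u(z)|\le1$. By Cauchy's estimate, the $i$-th coefficient of $u^j$ has absolute value at most $3^i$. Hence $|v_j|\le3^d$.

By linearity, $\mathbf E\,v_Y=\Lambda(f)$, where

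$$f(z)=(c+\gamma u(z))^V=\left(\frac{c+z}{1+cz}\right)^V.$$

This function is bounded by $1$ on the unit disc, so $|f_i|\le1$ for all $i$. Therefore $|\Lambda(f)-f(-c)|\le c^d/\gamma\le\eta$. Finally, $f(-c)$ is $1$ if $V=0$ and $0$ otherwise. □

**Lemma 2** *Given a template $T$ of length $m\le n$ and a label $b$, we can estimate $D_b(T)$ within $\eta<1$, with probability at least $1-\delta$, from $(2/(p\eta))^{O(1/p^2)}\log(2/\delta)$ $p$-examples. The time has the same bound up to a factor polynomial in $n$ and $s$.*

**Proof.** We may assume that $T$ is non-empty. Two tests that share a position are not observed independently, and we first remove this dependence.

Attach two switches to each position of an example of length $m$. At a hole, both are off. At a visible position, choose the states on-on, on-off, off-on and off-off with probabilities

$$\frac p4,\qquad \frac12-\frac p4,\qquad \frac12-\frac p4,\qquad \frac p4.$$

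For every underlying string $w$, the $2m$ switches are then independent, and each is on with probability $p/2$.

Assign to a test $w[i]=a$ both switches of position $i$, and to a test $w[i]=w[j]$ one switch from each of its positions. In the normal form this can be done without using any switch twice. Let $Y$ be the number of tests that fail and have both switches on. We can compute $Y$ from the $p$-example, since these tests involve only visible letters. If $w$ fails exactly $V$ tests, then $Y$ is binomial with $V$ trials and success probability $\gamma=p^2/4$.

Apply Lemma 1 with accuracy $\eta/2$. Give an example the value $v_Y$ if it has length $m$ and label $b$, and the value $0$ otherwise. The expected value is within $\eta/2$ of $D_b(T)$. By Hoeffding's inequality, it suffices to average $O(9^d\eta^{-2}\log(2/\delta))$ values. □

Since $\mu(T\triangle T')=\mu(T)+\mu(T')-2\mu(T\cap T')$, the same bound holds for estimating the *distance* $\mu(T\triangle T')$ between two templates of equal length. We use fresh examples for each estimate, so the templates may be chosen adaptively.

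## 4 Learning k-variable patterns.

We first fix the places from which the values of the variables are read.

**Definition 3** A *frame* consists of a length $m\le n$ and $k$ non-empty intervals $[a_i,a_i+\ell_i-1]\subseteq[1,m]$. For $w\in\Sigma^m$, let $\sigma_w$ be the substitution with $\sigma_w(x_i)=w[a_i,a_i+\ell_i-1]$. The *weight* $\|\alpha\|$ of a string $\alpha$ of letters and variables counts $1$ for each letter and $\ell_i$ for each $x_i$. If $\|\alpha\|\le m$, put

$$S(\alpha)=\{w\in\Sigma^m\mid \sigma_w(\alpha)\text{ is a prefix of }w\}.$$

A *$t$-core* is an intersection of one or more sets $S(\alpha)$ with $\|\alpha\|=t$.

There are at most $n^{2k+1}$ frames. Each $S(\alpha)$ is a template, since it compares each of the first $\|\alpha\|$ positions with a letter or with a position in one of the intervals. Hence every core is a template.

For a $t$-core $C$ and a letter or variable $z$ with $t+\|z\|\le m$, define

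$$C\cdot z=\{w\in C\mid w[t+1,t+\|z\|]=\sigma_w(z)\}.$$

Since $S(\alpha)\cdot z=S(\alpha z)$, this is a $(t+\|z\|)$-core.

Identify the letters with the digits $0,\dots,s-1$. Let $\nu(w)\in\mathbb Q^k$ be the vector of the numbers whose expansions in base $s$ are $\sigma_w(x_1),\dots,\sigma_w(x_k)$. We define $\dim C$ to be the dimension of the affine hull of $\nu(C)$, with $\dim\emptyset=-1$. This dimension is monotone under inclusion and is at most $k$. The next lemma uses the known observation that word equations become linear when the lengths of the unknowns are fixed (cf. Saarela [16]).

**Lemma 3** *Fix a frame and $t\le m$. If $C'\subsetneq C$ are $t$-cores, then $\dim C'<\dim C$. The family of $t$-cores has VC-dimension at most $k+1$.*

**Proof.** The number represented by $\sigma_w(\alpha)$ is $f_\alpha(\nu(w))$, where $f_\alpha$ is an affine function depending only on $\alpha$ and the frame.

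Take $w_0\in C\setminus C'$. Choose $\alpha$ and $\beta$ of weight $t$ such that $C\subseteq S(\alpha)$, $C'\subseteq S(\beta)$ and $w_0\notin S(\beta)$. Two strings of length $t$ are equal exactly when they represent the same number. Hence, for $w\in C$,

$$w\in S(\beta)\iff\sigma_w(\alpha)=\sigma_w(\beta)\iff(f_\alpha-f_\beta)(\nu(w))=0.$$

Thus $f_\alpha-f_\beta$ vanishes on the affine hull of $\nu(C')$ but not at $\nu(w_0)$. This proves the first statement.

Suppose that $\{w_1,\dots,w_d\}$ is shattered. Start with a $t$-core containing all these strings. For $i=1,\dots,d$ in turn, intersect it with a $t$-core containing all of them except $w_i$. The dimension decreases at each step and stays between $-1$ and $k$. So $d\le k+1$. □

The following lemma is the main step. Its inclusion $C\subseteq S(\alpha)$ is exact, although the algorithm uses only approximate probabilities.

**Lemma 4** *Fix a frame and $0<\theta<1$, and put $K=e(k+2)(2e/\theta)^{k+1}$. Given estimates within $\theta$ of distances between templates, we can compute a list of at most $K$ templates with the following property. For every $\alpha$ of weight $m$, some entry $C$ satisfies*

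$$C\subseteq S(\alpha)\quad\text{and}\quad\mu(S(\alpha)\setminus C)\le3(k+1)\theta.$$

*The time and the number of estimates are polynomial in $n,s$ and $K$.*

**Proof.** We compute lists $\mathcal L_t$ of $t$-cores. The list $\mathcal L_0$ has the single entry $\Sigma^m$. For $t=1,\dots,m$, perform two steps.

*Extension.* Put into $\mathcal L_t$ all the sets $C\cdot z$, where $z$ is a letter or variable with $\|z\|\le t$ and $C\in\mathcal L_{t-\|z\|}$.

*Merging.* While two entries $C,C'$ of $\mathcal L_t$ have estimated distance at most $2\theta$, replace them by the single entry $C\cap C'$.

After merging, any two entries have distance greater than $\theta$. By Lemma 3 and Fact 1, at most $K$ entries remain. Hence each extension step creates at most $(s+k)K$ entries, and each merge reduces their number by one. This gives the bound on the resources.

**Claim:** For every $\alpha$ of weight $t$, some $C\in\mathcal L_t$ satisfies

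$$C\subseteq S(\alpha)\quad\text{and}\quad\mu(S(\alpha)\setminus C)\le3\theta\,(k-\dim C).\tag{1}$$

For $t=0$, the string $\alpha$ is empty and $S(\alpha)=\Sigma^m$. Now let $\alpha=\beta z$, and let $C$ satisfy (1) for $\beta$. Then

$$C\cdot z\subseteq S(\alpha),\qquad S(\alpha)\setminus (C\cdot z)\subseteq S(\beta)\setminus C,\qquad \dim (C\cdot z)\le\dim C.$$

So $C\cdot z$ satisfies (1) for $\alpha$ after the extension step.

Suppose that an entry $C$ satisfying (1) is merged with $C'$.

*Case 1.* $C\cap C'=C$. Then (1) is unchanged.

*Case 2.* $C\cap C'\ne C$. The inclusion in (1) is preserved. The left side of the inequality increases by $\mu(C\setminus C')\le3\theta$. By Lemma 3, the right side increases by at least $3\theta$.

This proves the claim. Since $\dim C\ge-1$, the list $\mathcal L_m$ is as required. □

**Theorem 1** *There is an algorithm which, given $k,r\ge1$ and $p$-examples from any source, runs in time*

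$$\left(\frac{n^k r}{p\,\varepsilon}\right)^{O(k/p^2)}s^{O(1)}\log\frac2\delta$$

*and outputs a union $H$ of templates. With probability at least $1-\delta$,*

1. *$D_0(H)\le\varepsilon/2$, and*
2. *$\mu(L(\pi)\setminus H)\le\varepsilon/(2r)$ for every $\pi\in Pat_k$ with $D_0(L(\pi))=0$.*

*In particular, if the source is labelled by a union of at most $r$ languages of $k$-variable patterns, then $\mathrm{err}(H)\le\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Put $\theta=\varepsilon/(6(k+1)rn^k)$ and apply Lemma 4 to every frame. This produces at most $M=n^{2k+1}K$ templates. For each of them, say $C$, estimate $D_0(C)$ within $\eta=\varepsilon/(4M)$. Let $H$ be the union of those whose estimate is at most $\eta$.

Assume that all estimates have the required accuracy. Every selected template has $D_0(C)\le2\eta$, and so $D_0(H)\le2\eta M=\varepsilon/2$.

Let $\pi\in Pat_k$ satisfy $D_0(L(\pi))=0$. Prescribe the lengths of the strings substituted for its variables so that the resulting length $m$ is at most $n$. There are at most $n^k$ such prescriptions. Given one of them, take the frame of length $m$ whose $i$-th interval is the one occupied by the first occurrence of $x_i$. For a variable absent from $\pi$, use $[1,1]$. In this frame, $S(\pi)$ is exactly the set of strings generated by $\pi$ with the prescribed lengths.

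By Lemma 4, one of our templates satisfies $C\subseteq S(\pi)$ and $\mu(S(\pi)\setminus C)\le3(k+1)\theta$. Since $C\subseteq L(\pi)$, we have $D_0(C)=0$, and so $C$ is selected. Summing over the prescriptions gives

$$\mu(L(\pi)\setminus H)\le3(k+1)\theta n^k=\frac{\varepsilon}{2r}.$$

It remains to bound the resources. The numbers $M$, $1/\theta$ and $1/\eta$ are at most $(n^kr/\varepsilon)^{O(k)}$. We stop with an arbitrary output if a list has more than $K$ entries after merging, which can happen only after an inaccurate estimate. The number of estimates is then always at most some $Q=(n^kr/\varepsilon)^{O(k)}s^{O(1)}$. Obtain each of them from Lemma 2 with failure probability $\delta/Q$. This gives the stated time and success probability. □

The theorem also covers substitutions that may erase variables. Apart from the empty string, such a language is a union of at most $2^k$ languages $L(\pi)$ with $\pi\in Pat_k$.

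## 5 Analyzing the cost of the holes.

We now show that the exponent in Theorem 1 has the right dependence on $p$. The first lemma uses a variant of Špalek's dual polynomial for OR [19]. Comparable pairs of distributions underlie the lower bounds for population recovery [3, 15].

**Lemma 5** *Let $a\ge1$ and $g\ge2$ be integers, and put $R=ag^2$. There are distributions $P_0,P_1$ on $\{0,1\}^R$ with equal marginals on every set of at most $ag$ coordinates, such that $P_0(0^R)=0$ and $P_1(0^R)\ge18^{-a}$.*

**Proof.** Let $I=\{i^2\mid 0\le i\le g\}\cup\{2\}$. Put $\omega(t)=\prod_{t'\in I\setminus\{t\}}(t'-t)^{-1}$ for $t\in I$, and $\omega(t)=0$ otherwise. Then $\omega(0)>0$. Since $I$ has $g+2$ members, Lagrange interpolation gives $\sum_t\omega(t)f(t)=0$ for every polynomial $f$ of degree at most $g$. For $1\le i\le g$,

$$\frac{|\omega(i^2)|}{\omega(0)}=\frac{2\,(g!)^2}{(g-i)!\,(g+i)!}\cdot\frac2{|i^2-2|}\le\frac4{|i^2-2|}.$$

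These ratios sum to at most $4\left(1+\frac12+\sum_{i\ge3}\frac1{i(i-1)}\right)=8$. As $\sum_t\omega(t)=0$, we obtain $|\omega(2)|\le9\omega(0)$. Hence $\|\omega\|_1\le18\omega(0)$.

For $z\in\{0,1\}^{g^2}$ with $t$ ones, put $\psi(z)=\omega(t)\big/\bigl(\binom{g^2}{t}\|\omega\|_1\bigr)$. Then $\|\psi\|_1=1$, and the value at the zero string is at least $1/18$. Among the strings with $t$ ones, the fraction extending a given assignment to at most $g$ coordinates is a polynomial in $t$ of degree at most $g$. So every marginal of $\psi$ on at most $g$ coordinates vanishes.

Let $\Psi$ be the product of $a$ copies of $\psi$ on disjoint groups of coordinates. A set of at most $ag$ coordinates meets some group in at most $g$ coordinates, so the marginal of $\Psi$ on that set vanishes. In particular, $\Psi$ sums to zero. Take $P_1=2\max(\Psi,0)$ and $P_0=2\max(-\Psi,0)$. □

**Theorem 2** *Fix $k\ge2$ and $0<p\le1/120$. Put $j=\lfloor k/3\rfloor$ and $q=p^2$ if $k\ge3$, and put $j=1$ and $q=p$ if $k=2$. Suppose that a learner uses $N$ $p$-examples and achieves error at most $2^{-j-2}$, with probability at least $2/3$, for every source over $\{0,1\}^{\le n}$ labelled by one $k$-variable pattern language. If $n$ is sufficiently large, then*

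$$N\ge\tfrac13\,n^{j/(70q)}.$$

*There is no restriction on the running time or on the form of the hypothesis.*

**Proof.** We first use the six letters $0,1,A,B,\#,\diamond$. Put

$$g=\lfloor1/(6q)\rfloor,\qquad a=\lfloor(\log_2n)/5\rfloor,\qquad h=18^aag,$$

and take $R,P_0,P_1$ from Lemma 5. We have $g\ge20$, $g\ge1/(7q)$ and $18^a\le n^{0.84}$.

Let $c\in\{A,B\}$ and $z\in\{0,1\}^R$. If $k\ge3$, a *$c$-block* for $z$ is the string $\#\,u\,c\,(u\oplus z)\,\#$, where $u$ is uniform in $\{0,1\}^R$. If $k=2$, it is $\#\,c\,z\,\#$. The block is *marked* if $z=0^R$.

A *$c$-zone* consists of a letter $0$, then $h$ $c$-blocks, and then a letter $0$. In a zone of type $0$, the blocks are independent, with $z$ drawn from $P_0$. Hence none is marked. In a zone of type $1$, we use $P_1$ and condition on the presence of a marked block.

We compare the two types after the holes are made. Call a coordinate of a block *exposed* if the corresponding letters of both $u$ and $u\oplus z$ are visible. For $k=2$, call it exposed if its letter in $z$ is visible. Coordinates are exposed independently with probability $q$. Given the positions of the holes, the distribution of the visible letters depends on $z$ only through its exposed coordinates. At least $ag$ coordinates are exposed with probability at most

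$$\binom R{ag}q^{ag}\le(egq)^{ag}\le2^{-ag}.$$

By Lemma 5, this bounds the total variation distance between the observed blocks for $P_0$ and $P_1$. The conditioning in type $1$ removes an event of probability at most $(1-18^{-a})^h\le2^{-ag}$. Thus, for large $n$, the total variation distance $\tau$ between the observed zones of the two types satisfies

$$\tau\le(h+1)2^{-ag}\le n\,2^g\,n^{-g/5}\le n^{-g/10}\le n^{-1/(70q)}.\tag{2}$$

For $y,y'\in\{0,1\}^j$, let $W(y,y')$ be the distribution of the following string. It consists of $j$ $A$-zones of types $y_1,\dots,y_j$, followed by $j$ $B$-zones of types $y'_1,\dots,y'_j$. The zones are independent and are separated by $\diamond$.

Write $\rho_c(x)=\#xcx\#$ if $k\ge3$, and $\rho_c(x)=\#c0^R\#$ if $k=2$. Using distinct variables $x_i,x'_i,x''_i$, define

$$\pi_A=x'_1\rho_A(x_1)x''_1\diamond\cdots\diamond x'_j\rho_A(x_j)x''_j,\qquad \pi_B=x'_1\rho_B(x_1)x''_1.$$

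Both patterns have at most $k$ variables.

**Claim:** A string drawn from $W(y,y')$ is in $L(\pi_A)$ iff $y=1^j$, and it is in $L(\pi_B)$ iff $y'\ne0^j$.

We show that the substrings matching $\rho_c(x)$ are exactly the marked $c$-blocks. This is clear for $k=2$. For $k\ge3$, a marked block matches. Conversely, consider a substring $\#XcX\#$. Its middle letter is the middle letter of a block $\#ucv\#$. If $|X|>R$, then $X$ begins with $v\#$, and so $\#v\#$ is a substring. This is impossible, since the text between consecutive letters $\#$ is empty or contains one of $A,B,\diamond$. Hence $|X|\le R$, which forces $X=v$ and then $X=u$.

A match of $\pi_A$ therefore requires marked $A$-blocks in $j$ different zones, and a match of $\pi_B$ requires a marked $B$-block. These conditions are also sufficient, because the outer letters $0$ of the zones allow non-empty values for $x'_i$ and $x''_i$. The claim follows.

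Define a source $D^A$ by choosing each of the following with probability $1/2$:

- label $1$ and a string from $W(1^j,y')$, where $y'$ is uniform among the vectors with an even number of ones;
- label $0$ and a string from $W(y,0^j)$, where $y$ is uniform among the vectors with an odd number of zeros.

Define $D^B$ by exchanging "even" and "odd". By the claim, $D^A$ is labelled by $L(\pi_A)$ and $D^B$ by $L(\pi_B)$. Both contain the component $W(1^j,0^j)$ with weight $2^{-j}$, but with opposite labels. Thus the errors of any hypothesis for the two sources sum to at least $2^{-j}$.

Now consider the difference between the two distributions of a $p$-example, restricted to one label. It is $2^{-j}$ times an alternating sum over $\{0,1\}^j$. This sum factors into a probability distribution and $j$ differences between the observed zones of types $0$ and $1$. Its contribution to the $\ell_1$-distance is therefore at most $2^{-j}(2\tau)^j=\tau^j$. There are two labels, so the total variation distance is at most $\tau^j$ for one $p$-example, and at most $N\tau^j$ for $N$ of them.

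The event that the learner's output has error at most $2^{-j-2}$ for $D^A$ has probability at least $2/3$ under $D^A$ and at most $1/3$ under $D^B$. Hence $N\tau^j\ge1/3$, and (2) gives the bound.

Finally, encode the six letters by distinct strings $110\,b_1\,0\,b_2\,0\,b_3\,0$, in such a way that the codes of $0$ and $1$ differ only in $b_3$. Encode the letters of the patterns in the same way. In an encoded string, $11$ occurs only at the beginning of a codeword. No two variables of our patterns are adjacent, so every match respects the codewords, and membership is preserved.

All our strings have the letters other than $0$ and $1$ in the same places. Their encodings therefore differ only in one position per digit. So an encoded $p$-example can be generated from an unencoded one by inserting fixed letters with independent holes, and the total variation distance does not increase. The encoded length is $O(jhR)$, which is at most $n$ for large $n$. □

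We next let the holes be placed arbitrarily. Following [17], write $\exists\mathrm{Mem}(\pi,w)$ if the holes of $w$ can be filled with letters so that the result is in $L(\pi)$. In the next theorem, both training and test strings are drawn from an arbitrary distribution on $\{0,1,\star\}^{\le n}$, and hypotheses are Boolean circuits.

**Theorem 3** *Fix $k\ge2$ and $\Sigma=\{0,1\}$. The predicates $\exists\mathrm{Mem}(\pi,\cdot)$ with $\pi\in Pat_k$ are PAC learnable in polynomial time iff DNF formulas are.*

**Proof.** We give prediction-preserving reductions [14] in both directions.

The set $L(\pi)\cap\Sigma^{\le n}$ is a union of at most $n^k$ templates. A string has a completion in a non-empty template exactly when it has the right length, no class contains two different visible letters, and no visible letter contradicts a prescribed letter. This is a conjunction of features of the forms "$|w|=m$", "$w[i]$ and $w[j]$ are not different letters", and "$w[i]\in\{a,\star\}$". Thus $\exists\mathrm{Mem}(\pi,\cdot)$ is a DNF with at most $n^k$ terms over $O(n^2)$ features.

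Conversely, take a DNF with $t$ terms over $d$ variables. Encode its $i$-th term by the indicator vector $u_i\in\{0,1\}^{2d}$ of its literals, and put $\pi=x_1\#u_1\cdots u_t\#x_2$. Given a truth assignment, let $z\in\{0,\star\}^{2d}$ have $0$ exactly at the false literals. Map the assignment to

$$0\#w_1\#\cdots\#w_t\#0,\qquad\text{where } w_i=\star^{2d(i-1)}\,z\,\star^{2d(t-i)}.$$

This map depends on the formula only through $d$ and $t$. The holes can be filled with digits to give a member of $L(\pi)$ iff $z$ can be completed to some $u_i$, that is, iff some term is true. Now apply the binary code from Theorem 2, writing a hole as the code of $0$ with $\star$ in place of $b_3$. The completions of the encoded string are exactly the encodings of the completions by digits, so the equivalence is preserved. □

## 6 Finding an optimal one-variable pattern.

For one variable $x$, the length of a string determines the length of the substitution. This lets us treat all lengths together and return a pattern.

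A pattern containing $x$ has *shape* $(a,b,c)$ if it has $a$ letters before its first $x$, $b$ occurrences of $x$, and $c$ letters in all. Fix a shape with $b+c\le n$. Let $W$ be the set of strings whose length is $c+b\ell\le n$ for some $\ell\ge1$, and for such a string put $\sigma_w(x)=w[a+1,a+\ell]$.

Let $\mathcal A(i,j)$ be the set of those prefixes of patterns of this shape that contain $i$ letters and $j$ variables. Grouping prefixes in this way goes back to Angluin's pattern automata [1]. For $\alpha\in\mathcal A(i,j)$, put

$$U(\alpha)=\{w\in W\mid\sigma_w(\alpha)\text{ is a prefix of }w\}.$$

This set is a union of at most $n$ templates of different lengths. If $\pi$ has the given shape, then $U(\pi)=L(\pi)\cap\Sigma^{\le n}$.

**Lemma 6** *The family $\{U(\alpha)\mid\alpha\in\mathcal A(i,j)\}$ has VC-dimension at most $4$.*

**Proof.** Suppose that $w_1,\dots,w_5$ are shattered. Choose $\alpha_0$ such that $U(\alpha_0)$ contains all of them, and put $u_t=\sigma_{w_t}(x)$. For $\alpha\in\mathcal A(i,j)$, the strings $\sigma_{w_t}(\alpha)$ and $\sigma_{w_t}(\alpha_0)$ have the same length. Thus $w_t\in U(\alpha)$ iff $u_t$ solves the equation $\alpha=\alpha_0$. In particular, the $u_t$ are distinct.

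One such equation is solved by $u_1,u_2,u_3,u_4$ but not by $u_5$. Another is solved by $u_1,u_2,u_3,u_5$ but not by $u_4$. By Fact 2, their solution sets are $(yz)^*y$ and $(y'z')^*y'$, with $yz$ and $y'z'$ primitive.

Let $u$ be the longest of $u_1,u_2,u_3$. It has the periods $|yz|$ and $|y'z'|$, and its length is at least twice each of them. By the theorem of Fine and Wilf and by primitivity, $yz=y'z'$. The non-empty members of either solution set are now exactly the non-empty prefixes of $yzyz\cdots$ whose length is congruent to $|u|$ modulo $|yz|$. This is a contradiction, since $u_4$ belongs to only one of the sets. □

**Theorem 4** *Each of the following can be done from $p$-examples with probability at least $1-\delta$.*

1. *If the source is labelled by a one-variable pattern language, find a union of templates with error at most $\varepsilon$, in time polynomial in $n,s,1/p,1/\varepsilon$ and $\log(1/\delta)$.*
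2. *For an arbitrary source, find $\pi\in Pat_1$ with*
$$\mathrm{err}(L(\pi))\le\min_{\pi'\in Pat_1}\mathrm{err}(L(\pi'))+\varepsilon,$$
*in time $(n/(p\varepsilon))^{O(1/p^2)}s^{O(1)}\log(2/\delta)$.*

**Proof.** For the first statement we use Valiant's elimination method [20]. For each $m\le n$, the strings of length $m$ in the target form one template. Let $H_m$ be defined by all the tests that no positive example of length $m$ visibly fails, and output $\bigcup_mH_m$. The tests defining the target survive, so the output is contained in the target.

There are at most $J=n^2(n+s)$ pairs of a length and a test. If the strings of that length failing that test have $D_1$-probability at least $\varepsilon/J$, then each example eliminates the pair with probability at least $p^2\varepsilon/J$. After $\lceil Jp^{-2}\varepsilon^{-1}\ln(J/\delta)\rceil$ examples, all such pairs are eliminated with probability at least $1-\delta$. The remaining pairs cause error at most $\varepsilon$.

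For the second statement, put $\theta=\varepsilon/(6n)$. For each shape we compute lists $\mathcal M(i,j)\subseteq\mathcal A(i,j)$ in order of increasing $i+j$, beginning with the empty prefix. The candidates for $\mathcal M(i,j)$ are the members of $\mathcal A(i,j)$ obtained by appending one symbol to an entry of $\mathcal M(i-1,j)$ or $\mathcal M(i,j-1)$. Scan the candidates, estimating distances within $\theta$ by Lemma 2. Keep $\alpha$ if the estimate of $\mu(U(\alpha)\triangle U(\beta))$ exceeds $2\theta$ for every $\beta$ already kept.

Assume that all estimates are accurate. By Lemma 6 and Fact 1, each list has $O(\theta^{-4})$ entries. Every candidate is within distance $3\theta$ of an entry.

Whether a symbol $z$ may be appended to $\alpha\in\mathcal A(i,j)$ depends only on $i,j,z$ and the shape. Moreover, $U(\alpha z)$ is the intersection of $U(\alpha)$ with a set depending only on these data. Appending the same symbol to two members of $\mathcal A(i,j)$ therefore does not increase their distance. By induction, every member of $\mathcal A(i,j)$ is within distance $3\theta(i+j)$ of an entry of $\mathcal M(i,j)$. In particular, every pattern of the shape is within distance $\varepsilon/2$ of a pattern in $\mathcal M(c,b)$.

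Patterns of length $c\le n$ without $x$ are treated by the same procedure with $W=\Sigma^c$ and $b=0$. Here the sets $U(\alpha)$ for distinct prefixes of equal length are disjoint, so the VC-dimension is at most $1$. Patterns longer than $n$ generate no string in $\Sigma^{\le n}$, and we represent all of them by one pattern of length $n+1$.

We have now listed $O(n^3\theta^{-4})$ patterns, and one of them has error within $\varepsilon/2$ of the optimum. For each listed $\pi$, estimate $D_0(L(\pi))-D_1(L(\pi))$ within $\varepsilon/4$ by Lemma 2. This quantity differs from $\mathrm{err}(L(\pi))$ by a constant independent of $\pi$. A pattern with the least estimate therefore has error within $\varepsilon$ of the optimum.

As in Theorem 1, we stop if a list exceeds its bound. We then make $(ns/\varepsilon)^{O(1)}$ calls to Lemma 2, each with accuracy $(\varepsilon/n)^{O(1)}$. Dividing $\delta$ among them gives the stated bound. □

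Some questions remain open. For fixed $k\ge3$, Theorems 1 and 2 determine the order of the exponent as a function of $p$, but its dependence on $k$ lies between $k$ and $k^2$. For $k=2$, its dependence on $p$ lies between $1/p$ and $1/p^2$. Finally, for $k\ge2$ we do not know whether the hypothesis of Theorem 1 can be replaced by a single pattern in polynomial time, even when there are no holes.
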